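# Least Trimmed Squares with many regressors: a threshold at one ninth under normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least Trimmed Squares (LTS) is known to behave like least squares on the good observations when the outlier errors lie beyond the range of the good errors and the number of regressors is fixed. We find how far this oracle property extends in the number $p$ of regressors. Let the regressors and the good errors be normal, and let the outliers form a fixed positive fraction of the sample. Suppose the number $h$ of good observations is known and $p/h\to\gamma>0$, below the breakdown limit. If $\gamma<1/9$, the LTS t-statistic for any given linear combination of coefficients is asymptotically standard normal. If $\gamma>1/9$, there are outliers for which it diverges. In the worst case LTS retains $n^{\rho+o(1)}$ outliers, where $\rho=2\sqrt\gamma/(1+\sqrt\gamma)$, and no selection rule has a smaller exponent for its worst-case expected number of mistakes. The results for LTS extend to fixed designs satisfying an incoherence condition.

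## 1 Introduction

A common use of robust regression is to find the outliers, remove them, and report least squares inference for the remaining observations. This practice has been justified for a fixed number of regressors. Many applications have a large number of controls, so that every observation has appreciable leverage. We find the leverage at which the justification ends for the Least Trimmed Squares (LTS) estimator of Rousseeuw (1984).

LTS applies least squares to the $h$ out of $n$ observations that can be fitted best. With i.i.d. errors, its limit distribution depends on the error distribution (Víšek, 2006; Zuo, 2022). Berenguer-Rico, Johansen and Nielsen (2023) proposed a different model, in which $h$ good errors are normal and the outlier errors fall outside their range. LTS is maximum likelihood in that model.

Berenguer-Rico and Nielsen (2023), henceforth BN, developed the regression asymptotics. Their Theorem 3.3 shows that LTS retains $O_P(h^\theta)$ outliers for every $\theta>0$. Their Theorem 3.4 gives the oracle property: LTS has the same expansion as infeasible least squares on the good observations. For normal errors, their Assumption 3.3(ii) requires every leverage to be $O_P(n^{-1}\log n)$. Oracle results have since been obtained for cointegration (Berenguer-Rico and Nielsen, 2026) and for redescending M-estimators of location (Klooster and Nielsen, 2025). As far as we know, the distribution theory of LTS has been confined to a fixed number of regressors.

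Regression with $p$ proportional to $n$ has been studied for least squares (Huber, 1973; Cattaneo et al., 2018) and for convex M-estimators (El Karoui et al., 2013). Donoho and Montanari (2015) found a threshold beyond which the worst-case variance of Huber's estimator is infinite. Diakonikolas et al. (2026) give optimal estimation rates in high dimension when only the responses are contaminated. These results do not describe inference after a non-convex search over subsets.

We first consider normal good errors and fixed regressors that satisfy an incoherence condition. We bound the number of retained outliers by $n^{\rho+o(1)}$, where $\rho$ is an explicit function of the leverage and the number of the outliers. The oracle property follows, for the scale and for a linear combination with evenly spread weights, whenever $\rho<1/2$. With a positive fraction of outliers, this allows their leverage, measured as in BN, to be any constant below $1/8$.

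The main result is a matching lower bound. For every such design in which enough outliers have the maximal leverage and a non-negligible weight, we construct outlier errors that attain all the upper bounds. When $\rho>1/2$, the t-test then rejects a true hypothesis with probability tending to one. For normal regressors, the leverage $1/8$ corresponds to $p/h=1/9$.

Informally, the failure arises because the fitted value at an outlier now has a variance that does not vanish. Among many outliers, polynomially many have a fitted value that happens to lie far out in their direction. LTS exchanges these for the good observations with the largest residuals. The selection bias overtakes the standard error once there are more than $n^{1/2}$ exchanges. This happens although the two groups of errors do not overlap and all regressors have the same distribution.

Two further results concern normal regressors. No selection rule improves on the exponent $\rho$ in expectation, even when $h$ is known. Moreover, normal errors are a borderline case. For tails $\exp(-x^\nu)$ with $1\le\nu<2$, the oracle property holds up to the breakdown limit. For $\nu>2$ it can fail at every positive limit of $p/h$.

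Some of the tools are borrowed. The first crude bound follows the proof of Theorem 3.2 in BN. The exchange identity is a block form of standard updating formulas (Cook and Weisberg, 1982; Hawkins, 1994). Incoherence is a version of restricted isometry (Candès and Tao, 2005). Balancing two kinds of mistakes on the scale $(2\log n)^{1/2}$ is familiar from variable selection (Genovese et al., 2012; Ji and Jin, 2012).

Section 2 introduces the estimator and the model. Section 3 has the upper and lower bounds, Section 4 treats normal regressors, and Section 5 discusses what remains open. The proofs are in the Appendices.

## 2 The estimator and the model

Consider the regression

$$y_i=x_i'\beta+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$

with $x_i\in\mathbb R^p$. All quantities may depend on $n$. For an $h$-subset $\zeta$ of the observations, let $\hat\beta_\zeta$ be the least squares estimator and put

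$$S_\zeta=\sum_{i\in\zeta}x_ix_i',\qquad R_\zeta=\sigma^{-2}\sum_{i\in\zeta}(y_i-x_i'\hat\beta_\zeta)^2,\qquad \hat\sigma_\zeta^2=\frac{\sigma^2R_\zeta}{h-p}.$$

LTS selects any $\zeta$ from the set $\mathcal M_n$ of global minimizers of $R_\zeta$. The true set of good observations is $\zeta_n$, and it has $h$ elements.

**Model 1** (Berenguer-Rico, Johansen and Nielsen, 2023). Condition on the regressors. The errors $\varepsilon_i$, $i\in\zeta_n$, are i.i.d. $N(0,1)$. For $j\notin\zeta_n$, take independent, non-zero variables $\xi_j$ with arbitrary distributions. Set $\varepsilon_j=\max_{i\in\zeta_n}\varepsilon_i+\xi_j$ if $\xi_j>0$, and $\varepsilon_j=\min_{i\in\zeta_n}\varepsilon_i+\xi_j$ if $\xi_j<0$.

As is usual with many regressors, interest centres on a linear combination $a'\beta$, where $a\ne0$ is non-random. Write $S=S_{\zeta_n}$. We compare LTS with the oracle through

$$k_\zeta=\#(\zeta\setminus\zeta_n),\qquad B_\zeta=\frac{a'(\hat\beta_\zeta-\hat\beta_{\zeta_n})}{\sigma(a'S^{-1}a)^{1/2}},\qquad V_\zeta=h^{1/2}\,\frac{\hat\sigma^2_{\zeta_n}-\hat\sigma_\zeta^2}{\sigma^2}.$$

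The *oracle property* means that $B_\zeta$ and $V_\zeta$ are $o_P(1)$, uniformly in $\zeta\in\mathcal M_n$. The t-statistic is

$$t_\zeta=\frac{a'(\hat\beta_\zeta-\beta)}{\hat\sigma_\zeta(a'S_\zeta^{-1}a)^{1/2}}.$$

We write $Y_n\le n^{r+o_P(1)}$ if $P(Y_n\le n^{r+\theta})\to1$ for each $\theta>0$. Lower bounds and equalities are read in the same way. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. Positive constants $c,C$ may change from line to line.

## 3 LTS asymptotics with many regressors

### 3.1 Assumptions

In this section the regressors are non-random. For $i=1,\dots,n$ define

$$z_i=S^{-1/2}x_i,\qquad \phi_i=x_i'S^{-1}x_i,\qquad w_i=\frac{a'S^{-1}x_i}{(a'S^{-1}a)^{1/2}}.$$

The $\phi_i$ are the leverages used by BN. The $w_i$ are the least squares weights for $a'\beta$, and $\sum_{i\in\zeta_n}w_i^2=1$. For an index set $A$, the matrix $Z_A$ has rows $z_i'$, $i\in A$.

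**Assumption 3.1.** There are positive constants $c,C,\kappa,\phi$ and $0<\alpha\le1$ such that:

(i) *Number of outliers:* $h>n/2$ and $n-h=n^{\alpha+o(1)}$.

(ii) *No breakdown:* $\sum_{i\in\zeta\cap\zeta_n}z_iz_i'\succeq cI_p$ for every $h$-subset $\zeta$.

(iii) *Incoherence:* $\|Z_AZ_A'-\operatorname{diag}(\phi_i)_{i\in A}\|\le C(\#A/n)^\kappa$ for every $A\subset\{1,\dots,n\}$.

(iv) *Leverage of outliers:* $\max_{j\notin\zeta_n}\phi_j\le\phi+o(1)$.

(v) *Weights:* $\max_{i\le n}|w_i|\le n^{-1/2+o(1)}$.

Part (ii) takes the place of the condition on small regressors in BN. Part (iii) says that a small group of observations has little more leverage jointly than its members have singly. Section 4 verifies the assumption for normal regressors with $p$ proportional to $n$.

**Assumption 3.2.** Let $m=(2\log n)^{1/2}$. The good errors are i.i.d. $N(0,1)$, and $\min_{j\notin\zeta_n}|\varepsilon_j|\ge m\{1-o_P(1)\}$.

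This holds in Model 1. It also allows the outlier errors to depend on the good errors in any way.

The results are expressed through one exponent. Define

$$\Psi(r)=\sqrt{(1+\phi)(1-r)}+\sqrt{\phi(\alpha-r)},\qquad \rho=\max\{r\in[0,\alpha]:\Psi(r)\ge1\}.\tag{3.1}$$

The function $\Psi$ is strictly decreasing with $\Psi(0)>1$, and $0<\rho<1$. If $\alpha<1/2$, then $\rho<1/2$. If $\alpha>1/2$, solving $\Psi(1/2)=1$ shows that $\rho-1/2$ has the sign of $\phi-\phi^*(\alpha)$, where

$$\phi^*(\alpha)=\big(\sqrt{2\alpha}+\sqrt{4\alpha-2}\big)^{-2}.\tag{3.2}$$

The critical leverage falls from $1$, when $\alpha$ is just above $1/2$, to $1/8$ at $\alpha=1$.

### 3.2 Upper bounds

**Theorem 3.1.** *Suppose Assumptions 3.1, 3.2. Then, uniformly in $\zeta\in\mathcal M_n$,*

$$k_\zeta\le n^{\rho+o_P(1)},\qquad |B_\zeta|\le n^{\rho-1/2+o_P(1)},\qquad 0\le V_\zeta\le n^{\rho-1/2+o_P(1)}.$$

*If $\rho<1/2$, the oracle property holds and $t_\zeta\to N(0,1)$ in distribution.*

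When the leverages vanish, $\phi$ and hence $\rho$ can be taken arbitrarily small. This gives the selection rate found by BN.

### 3.3 Main result

The least favourable outliers lie at the edge of the good errors, on the side indicated by their weight.

**Assumption 3.3.** There is a non-random set $\mathcal O$ of $n^{\alpha+o(1)}$ outliers such that:

(i) *Regressors:* $\phi_j=\phi+o(1)$ and $|w_j|\ge n^{-1/2-o(1)}$, uniformly in $j\in\mathcal O$.

(ii) *Errors:* $\varepsilon_j=\operatorname{sign}(w_j)\,m\{1+o_P(1)\}$, uniformly in $j\in\mathcal O$. With probability tending to one, all other outliers have $|\varepsilon_j|\ge n$.

Part (ii) can always be arranged within Model 1. For $j\in\mathcal O$, let $\operatorname{sign}(w_j)\xi_j$ be uniform on $[0,1]$. For any other outliers, let $\xi_j=2n$. The signs depend on the regressors, but not on the good errors.

**Theorem 3.2.** *Suppose Assumptions 3.1, 3.2, 3.3. Then, uniformly in $\zeta\in\mathcal M_n$,*

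$$k_\zeta=n^{\rho+o_P(1)},\qquad B_\zeta=n^{\rho-1/2+o_P(1)},\qquad V_\zeta=n^{\rho-1/2+o_P(1)}.$$

*If $\rho>1/2$, then $B_\zeta$, $V_\zeta$ and $t_\zeta$ all diverge to $+\infty$ in probability.*

Thus none of the three exponents in Theorem 3.1 can be lowered for any design that satisfies Assumptions 3.1 and 3.3(i). The results for $k_\zeta$ and $V_\zeta$ come from exhibiting one profitable exchange. The result for $B_\zeta$ needs control of every minimizer, since the omitted good observations might offset the retained outliers. We show that their contributions nearly cancel among themselves.

## 4 Example: normal regressors

### 4.1 The threshold one ninth

**Assumption 4.1.** The $x_i$ are i.i.d. $N(0,\Sigma)$, with $\Sigma$ positive definite, and are independent of the good errors. Further, $n-h=n^{\alpha+o(1)}$ with $0<\alpha\le1$, while $h/n\to\lambda$ and $p/h\to\gamma$ with $0<\gamma<2-1/\lambda$.

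We call $2-1/\lambda$ the breakdown limit. It keeps $p$ below $2h-n$, which is the smallest number of good observations in an $h$-subset.

**Lemma 4.1.** *Suppose Assumption 4.1. Outside an event of probability $O(1/n)$, the regressors satisfy Assumptions 3.1 and 3.3(i) with $\kappa=1/3$ and $\phi=\gamma/(1-\gamma)$. On the same event, uniformly, $\phi_i=\gamma+o(1)$ for $i\in\zeta_n$ and $\phi_j=\phi+o(1)$ for $j\notin\zeta_n$.*

Theorems 3.1 and 3.2 therefore apply conditionally on the regressors. For $\alpha=1$, equation (3.1) gives

$$\rho=\frac{2\sqrt\gamma}{1+\sqrt\gamma}.$$

**Corollary 4.1.** *Suppose Assumption 4.1 with $\lambda<1$, and let $a\neq0$ be any non-random sequence.*

*(a) If $\gamma<1/9$ and Assumption 3.2 holds, then LTS has the oracle property and $t_\zeta\to N(0,1)$.*

*(b) If $\gamma>1/9$, there are outlier distributions in Model 1, chosen given the regressors, for which $B_\zeta$, $V_\zeta$ and $t_\zeta$ diverge at the rate $n^{\rho-1/2+o_P(1)}$.*

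For instance, take $\lambda=0.8$, as in the simulations of BN. The breakdown limit is then $3/4$, but oracle inference ends at $1/9$. With $\Sigma=I_p$ and $\gamma=1/4$, a single coefficient has worst-case error $n^{-1/3+o_P(1)}$.

With fewer outliers, the critical value of $\gamma$ is $\phi^*/(1+\phi^*)$ by (3.2):

| $\alpha$ | $\downarrow 0.5$ | 0.6 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|
| critical $\gamma$ | 1/2 | 0.251 | 0.168 | 0.128 | 1/9 |

### 4.2 A lower bound for all selection rules

The selection rate of BN cannot be recovered by using another method. We show this with a prior on $\beta$ and on the outliers.

Let $\alpha,\lambda,\gamma$ be as in Assumption 4.1, so that $\alpha=1$ if $\lambda<1$. Put $n_0=\lfloor\lambda n\rfloor$ and let $p/n_0\to\gamma$. Take $\sigma=1$, and draw $\beta,x_1,\dots,x_n$ independently from $N(0,I_p)$. Each of the first $n_0$ observations is independently an outlier with probability $\pi=n^{\alpha-1}/\log n$, and then has error $m$. Otherwise it is good, with an independent $N(0,1)$ error. Any remaining observations are outliers with $y_j=n^2$.

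With probability tending to one, all outlier errors lie beyond the range of the good errors.

**Theorem 4.1.** *In this experiment, let $\tilde\zeta$ be any function of the data and of $h$. With $\phi=\gamma/(1-\gamma)$ in (3.1),*

$$E\,\#(\tilde\zeta\,\triangle\,\zeta_n)\ge n^{\rho-o(1)}.$$

*The set selected by LTS satisfies $E\,\#(\zeta\,\triangle\,\zeta_n)=n^{\rho+o(1)}$.*

A worst-case risk is at least as large as an average risk. Hence LTS has the optimal selection exponent on both sides of the threshold.

### 4.3 Other tails for the good errors

BN also allow non-normal errors, such as Laplace errors. With many regressors, the tail changes the answer.

**Theorem 4.2.** *Suppose Assumption 4.1. Let the good errors be i.i.d. and symmetric, with $P(|\varepsilon_i|>x)=\exp(-x^\nu)$, and put $m_\nu=(\log n)^{1/\nu}$. The following hold uniformly in $\zeta\in\mathcal M_n$.*

*(a) Let $1\le\nu<2$ and $\min_{j\notin\zeta_n}|\varepsilon_j|\ge m_\nu\{1-o_P(1)\}$. Then $k_\zeta\le n^{o_P(1)}$ and the oracle property holds.*

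*(b) Let $\nu>2$ and $\varepsilon_j=\max_{i\in\zeta_n}\varepsilon_i+\xi_j$ for $j\notin\zeta_n$, where the $\xi_j$ are uniform on $[0,1]$ and independent of all else. Then $k_\zeta=n^{\alpha+o_P(1)}$ and $V_\zeta=n^{\alpha-1/2+o_P(1)}$. In particular, the oracle property fails if $\alpha>1/2$.*

Neither conclusion depends on the value of $\gamma$ in $(0,2-1/\lambda)$.

## 5 Discussion

For incoherent designs and normal errors, the oracle theory of BN extends from vanishing leverage to the constant (3.2), and it fails beyond that constant. For normal regressors and a positive fraction of outliers, LTS needs more than nine good observations per regressor asymptotically, leaving aside the boundary case.

The boundary case $\rho=1/2$ is not decided here, since the exponents hide factors of order $n^{o(1)}$. Such factors may also matter in moderate samples.

Theorem 3.2 concerns LTS with the correct $h$, while Theorem 4.1 concerns selection only. They leave open whether an estimator that deliberately discards many good observations can keep the oracle property for larger $\gamma$. Finally, dummies for small groups violate incoherence, so short panels need a separate analysis.

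## A Proofs for Section 3

### A.1 Exchanging observations

For all $i\le n$, define the oracle fit and residual

$$f_i=z_i'\sum_{l\in\zeta_n}z_l\varepsilon_l,\qquad e_i=\varepsilon_i-f_i=(y_i-x_i'\hat\beta_{\zeta_n})/\sigma.$$

Apply Assumption 3.1(ii) to a set that omits a single good observation. This gives $\phi_i\le1-c$ for $i\in\zeta_n$. Since these leverages sum to $p$, we have $h-p\ge ch$. Parts (iii) and (iv) give $\|Z_A\|\le C$ for all $A$.

Standardize the residuals and weights by

$$(s_i,g_i)=\frac{(e_i,w_i)}{(1-\phi_i)^{1/2}}\quad(i\in\zeta_n),\qquad (s_j,g_j)=\frac{(e_j,w_j)}{(1+\phi_j)^{1/2}}\quad(j\notin\zeta_n).$$

For an $h$-subset $\zeta$, write $J=\zeta\setminus\zeta_n$, $K=\zeta_n\setminus\zeta$ and $A=J\cup K$. Both $J$ and $K$ have $k=k_\zeta$ elements. Put $\delta_k=(k/n)^\kappa$. A set used as a subscript selects a sub-vector.

**Lemma A.1.** *Suppose Assumption 3.1. There is a $c_0>0$ such that, uniformly in $\zeta$ with $k\le c_0n$,*

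$$R_\zeta-R_{\zeta_n}=|s_J|^2-|s_K|^2+O(\delta_k)|s_A|^2,\tag{A.1}$$

$$B_\zeta=\sum_{j\in J}g_js_j-\sum_{i\in K}g_is_i+O(\delta_k)|w_A||s_A|,\tag{A.2}$$

$$a'S_\zeta^{-1}a/a'S^{-1}a=1+O(|w_A|^2).\tag{A.3}$$

*Proof.* Let $D$ be diagonal, with entries $1$ on $J$ and $-1$ on $K$. Put $W=D+Z_AZ_A'$. The diagonal part $\Delta$ of $W$ has entries $1+\phi_j$ on $J$ and $-(1-\phi_i)$ on $K$. Thus $\|\Delta^{-1}\|\le C$, while $\|W-\Delta\|\le C\delta_k$ by incoherence. For small $c_0$, the matrix $W$ is invertible and $\|W^{-1}-\Delta^{-1}\|\le C\delta_k$.

We have $\sum_{i\in\zeta_n}z_iz_i'=I_p$ and $\sum_{i\in\zeta_n}z_ie_i=0$. At the coefficient $\hat\beta_{\zeta_n}+\sigma S^{-1/2}b$, the scaled sum of squares over $\zeta$ is therefore

$$R_{\zeta_n}+|b|^2+(e_A-Z_Ab)'D(e_A-Z_Ab).$$

This is strictly convex in $b$, because $I_p+Z_A'DZ_A=S^{-1/2}S_\zeta S^{-1/2}$ is positive definite. Let $u=W^{-1}e_A$ and $b=Z_A'u$. Then $e_A-Z_Ab=Du$, so the first order condition $b=Z_A'D(e_A-Z_Ab)$ holds.

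With $v=S^{-1/2}a/|S^{-1/2}a|$ we have $w_i=z_i'v$. It follows that

$$R_\zeta-R_{\zeta_n}=e_A'W^{-1}e_A,\qquad B_\zeta=v'b=w_A'W^{-1}e_A.$$

Replacing $W^{-1}$ by $\Delta^{-1}$ gives (A.1) and (A.2), as $|e_A|\le C|s_A|$. By the Woodbury identity, the ratio in (A.3) is $v'(I_p+Z_A'DZ_A)^{-1}v=1-w_A'W^{-1}w_A$. ∎

The next lemma is also deterministic. Let

$$Q=\sum_{i\in\zeta_n}\varepsilon_i^2,\qquad L=\max_{i\in\zeta_n}|s_i|,\qquad \bar w=\max_{i\le n}|w_i|.$$

**Lemma A.2.** *Suppose Assumption 3.1 and let $\zeta\in\mathcal M_n$. Then $k\min_{j\notin\zeta_n}\varepsilon_j^2\le CQ$. If $k\le c_0n$, with $c_0$ small enough, then also*

$$|s_J|\le(1+C\delta_k)|s_K|,\qquad |s_A|^2\le CkL^2,\tag{A.4}$$

$$0\le R_{\zeta_n}-R_\zeta\le CkL^2,\qquad |B_\zeta|\le CkL\bar w.\tag{A.5}$$

*Proof.* Let $b=S^{1/2}(\hat\beta_\zeta-\hat\beta_{\zeta_n})/\sigma$ and $\hat e_i=e_i-z_i'b$. As $\zeta$ is a minimizer, $|\hat e_\zeta|^2\le|e_{\zeta_n}|^2\le Q$. Assumption 3.1(ii) gives

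$$c^{1/2}|b|\le|Z_{\zeta\cap\zeta_n}b|\le2Q^{1/2}.$$

Now $\varepsilon_J=\hat e_J+Z_J(b+\sum_{l\in\zeta_n}z_l\varepsilon_l)$, where $|\sum_{l\in\zeta_n}z_l\varepsilon_l|^2\le Q$. Hence $|\varepsilon_J|^2\le CQ$, which is the first claim.

The left side of (A.1) is non-positive. This gives the first inequality in (A.4), and the second follows from $|s_K|^2\le kL^2$. Insert these bounds in (A.1) and (A.2) to get (A.5). ∎

### A.2 Two facts about normal vectors

Both facts are standard. The second rests on the expansion behind the inequality of Gebelein (1941).

**Lemma A.3.** *Let $Y$ be a centred normal vector of length $N\le n$.*

*(a) Suppose $\operatorname{Var}(Y_A)\preceq\omega^2I$ whenever $\#A\le\bar k$. With probability at least $1-n^{-2}$, every $A$ with $1\le k=\#A\le\bar k$ satisfies*

$$|Y_A|\le\omega\big[k^{1/2}+\{2k\log(eN/k)+6\log n\}^{1/2}\big].$$

*(b) Suppose $Y$ has unit variances and correlation matrix $\Gamma$. For square integrable functions $\psi_i$,*

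$$\operatorname{Var}\sum_i\psi_i(Y_i)\le\|\Gamma\|\sum_i\operatorname{Var}\psi_i(Y_i).$$

*Proof.* (a) Gaussian concentration gives $P\{|Y_A|>\omega(k^{1/2}+x)\}\le\exp(-x^2/2)$. Sum over the at most $(eN/k)^k$ sets of size $k$, and then over $k$.

(b) Expand $\psi_i=\sum_lc_{il}H_l$ in orthonormal Hermite polynomials. The variance equals $\sum_{l\ge1}\sum_{i,j}c_{il}c_{jl}\Gamma_{ij}^l$. The entrywise product of $\|\Gamma\|I-\Gamma$ and $(\Gamma_{ij}^{l-1})$ is positive semi-definite by Schur's product theorem. Hence $(\Gamma_{ij}^l)\preceq\|\Gamma\|I$ for all $l\ge1$. ∎

Under Assumption 3.2, the $s_i$ for $i\in\zeta_n$ are standard normal. Their correlation matrix has norm at most $1/c$, since $\operatorname{Var}(e_{\zeta_n})$ is a projection. Also, $L\le2m$ with probability tending to one.

### A.3 Upper bounds

*Proof of Theorem 3.1.* (a) *Selection.* If $\rho=\alpha$, the bound follows from $k\le n-h$. Otherwise, fix $r\in(\rho,\alpha)$, so that $\Psi(r)<1$.

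With probability tending to one, $Q\le2n$ and all outliers have $\varepsilon_j^2\ge m^2/2$. Then Lemma A.2 gives $k\le\bar k=Cn/\log n$ for all minimizers. For sets of size at most $\bar k$, Assumption 3.1(iii, iv) yields

$$\operatorname{Var}(s_K)\preceq\{1+o(1)\}I,\qquad \operatorname{Var}(f_J)=Z_JZ_J'\preceq\{\phi+o(1)\}I.$$

Apply Lemma A.3(a) to both vectors. Simultaneously for all sets with $n^r\le k\le\bar k$,

$$|s_K|\le k^{1/2}m\{\sqrt{1-r}+o(1)\},\qquad |f_J|\le k^{1/2}m\{\sqrt{\phi(\alpha-r)}+o(1)\}.$$

If a minimizer had $k\ge n^r$, then (A.4) would imply

$$|\varepsilon_J|\le\{1+\phi+o(1)\}^{1/2}|s_J|+|f_J|\le k^{1/2}m\{\Psi(r)+o(1)\}.$$

This contradicts Assumption 3.2. Letting $r\downarrow\rho$ gives $k\le n^{\rho+o_P(1)}$.

(b) *Estimators.* Since $h-p\ge ch$, the quantity $V_\zeta$ is of the same order as $n^{-1/2}(R_{\zeta_n}-R_\zeta)$. The bounds on $B_\zeta$ and $V_\zeta$ now follow from (A.5).

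The variable $R_{\zeta_n}$ is $\chi^2_{h-p}$ and $\rho<1$, so $\hat\sigma_\zeta/\sigma\to1$ in probability. The ratio in (A.3) also tends to one. Thus

$$t_\zeta=\Big(\sum_{i\in\zeta_n}w_i\varepsilon_i+B_\zeta\Big)\{1+o_P(1)\},\tag{A.6}$$

where the sum is exactly $N(0,1)$. ∎

### A.4 Main result

*Proof of Theorem 3.2.* By Theorem 3.1 and (A.6), only the three lower bounds remain. The statements below hold with probability tending to one, uniformly over minimizers.

Put $d(r)=1-\sqrt{\phi(\alpha-r)}$. Either $\rho=\alpha$ or $\Psi(\rho)=1$, and in both cases

$$0<d(\rho)\le\sqrt{(1+\phi)(1-\rho)}.\tag{A.7}$$

(a) *Counting extremes.* Consider $n^{\alpha'+o(1)}$ jointly normal, standardized variables whose correlation matrix has bounded norm. Let $0<r<\alpha'$ and $x=m\sqrt{\alpha'-r}$. The number of variables in $[x,x+1]$ has mean $n^{r+o(1)}$. By Lemma A.3(b), its variance is at most a constant times the mean. The number is therefore $n^{r+o_P(1)}$.

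This applies to the $s_i$, $i\in\zeta_n$, with $\alpha'=1$. Since $\|Z_{\mathcal O}\|\le C$, it also applies, with $\alpha'=\alpha$, to

$$\tilde f_j=\operatorname{sign}(w_j)f_j/\phi_j^{1/2},\qquad j\in\mathcal O.$$

(b) *A profitable exchange.* Take $0<r<\rho$ so close to $\rho$ that $d(r)>0$. As $\Psi(r)>1$, we have $d(r)^2/(1+\phi)<1-r$.

Let $0<\theta<r$ and $k_0=\lfloor n^{r-\theta}\rfloor$. By (a), there are $k_0$ good observations and $k_0$ members of $\mathcal O$ with, respectively,

$$s_i^2=m^2\{1-r+o(1)\},\qquad s_j^2=m^2\Big\{\frac{d(r)^2}{1+\phi}+o_P(1)\Big\}.$$

By (A.1), exchanging them lowers the criterion by at least $ck_0m^2$. Any minimizer does at least as well. Letting $r\uparrow\rho$ and $\theta\downarrow0$ gives $R_{\zeta_n}-R_\zeta\ge n^{\rho-o_P(1)}$. This is the lower bound for $V_\zeta$. Together with (A.5), it also gives $k=n^{\rho+o_P(1)}$.

(c) *The retained outliers.* We have $|f_j|\le CQ^{1/2}$ for all $j$. An outlier outside $\mathcal O$ therefore has $|s_j|\ge cn$, and (A.4) excludes it from $J$. So $J\subset\mathcal O$.

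Let $\eta=d(\rho)/3$. Call $j\in\mathcal O$ exceptional if $\operatorname{sign}(w_j)e_j<\eta m$. Every exceptional $j$ has $\tilde f_j>(1-2\eta)m/\phi^{1/2}$. The expected number of indices with this property is at most

$$n^{\alpha-(1-2\eta)^2/\phi+o(1)}.$$

The exponent is strictly below $\rho$, because $1-2\eta>\sqrt{\phi(\alpha-\rho)}$.

Uniformly over $\mathcal O$, we have $|g_js_j|\le n^{-1/2+o_P(1)}$. Each non-exceptional $j$ has $g_js_j\ge n^{-1/2-o(1)}$. Markov's inequality and $k=n^{\rho+o_P(1)}$ now give

$$\sum_{j\in J}g_js_j\ge n^{\rho-1/2-o_P(1)}.\tag{A.8}$$

(d) *The omitted observations nearly form a level set.* Let $K^*$ consist of $k$ good observations with the largest values of $s_i^2$. Let $\tau$ be the smallest of these values. A minimizer $\zeta$ does no worse than $(\zeta_n\setminus K^*)\cup J$. Applying (A.1) to both sets gives

$$\sum_{i\in K\triangle K^*}|s_i^2-\tau|=|s_{K^*}|^2-|s_K|^2\le C\delta_kkL^2\le n^{\rho-\kappa(1-\rho)+o_P(1)}.\tag{A.9}$$

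Fix $\theta>0$ with $6\theta<\min\{\rho,\,1-\rho,\,\kappa(1-\rho)\}$. Step (a) with $r=\rho+\theta$ shows that more than $k$ good observations have $s_i^2\ge q_0$, where $q_0=(1-\rho-\theta)m^2$. Hence $q_0\le\tau\le4m^2$.

(e) *Cancellation on level sets.* Cover $[q_0,4m^2]$ by a grid that starts at $q_0$ and has spacing $\omega=n^{-2\theta}$. It has $n^{2\theta+o(1)}$ points. For a grid point $q$, define

$$N_q=\#\{i\in\zeta_n:|s_i^2-q|\le2\omega\},\qquad U_q=\sum_{i\in\zeta_n}g_is_i1_{(s_i^2\ge q)}.$$

We have $\exp(-q/2)\le n^{\rho+\theta-1}$ and $\sum_{i\in\zeta_n}g_i^2\le C$. Symmetry and Lemma A.3(b) give

$$EN_q+\operatorname{Var}N_q\le Cn^{\rho-\theta},\qquad EU_q=0,\qquad \operatorname{Var}U_q\le n^{\rho+\theta-1+o(1)}.$$

Apply Chebyshev's inequality and sum over the grid. Outside an event of probability at most $n^{5\theta-\rho+o(1)}\to0$, every grid point satisfies

$$N_q\le Cn^{\rho-\theta},\qquad |U_q|\le n^{\rho-1/2-\theta}.$$

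(f) *Combining the bounds.* Choose the grid point with $q\le\tau<q+\omega$. Suppose $i$ belongs to exactly one of $K$ and $\{l\in\zeta_n:s_l^2\ge q\}$, and is not counted by $N_q$. Then $s_i^2$ lies on the same side of $q$ and $\tau$, at distance more than $\omega$ from $\tau$. It follows that $i\in K\triangle K^*$. By (A.9), the number of such indices is at most

$$n^{\rho-\kappa(1-\rho)+2\theta+o_P(1)}\le n^{\rho-\theta}.$$

The two sets thus differ in at most $Cn^{\rho-\theta}$ indices, so that

$$\Big|\sum_{i\in K}g_is_i\Big|\le|U_q|+Cn^{\rho-\theta}L\bar w\le n^{\rho-1/2-\theta+o_P(1)}.$$

The remainder in (A.2) is at most $C\delta_kkL\bar w\le n^{\rho-1/2-\kappa(1-\rho)+o_P(1)}$. Both terms are smaller than (A.8) by a power of $n$. Hence $B_\zeta\ge n^{\rho-1/2-o_P(1)}$. ∎

## B Proofs for Section 4

We use three standard results.

- *Bernstein's inequality.* For i.i.d. centred sub-exponential variables $Y_l$, with $c$ depending only on their distribution,
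$$P\Big(\Big|\sum_lc_lY_l\Big|>x\Big)\le2\exp\Big\{-c\min\Big(\frac{x^2}{\sum_lc_l^2},\frac{x}{\max_l|c_l|}\Big)\Big\}.$$
See Vershynin (2018, Theorem 2.8.2).
- *Nets.* The unit sphere in $\mathbb R^k$ has an $\eta$-net with at most $(1+2/\eta)^k$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. See Vershynin (2018, Sections 4.2, 4.4).
- *Normal matrices.* An $n\times p$ standard normal matrix with $p\le n$ has norm at most $3n^{1/2}$, with probability at least $1-\exp(-n/2)$. See Davidson and Szarek (2001, Theorem II.13).

A linear change of coordinates, applied also to $a$, reduces matters to $\Sigma=I_p$. The matrix $X_A$ has rows $x_i'$, $i\in A$.

### B.1 Normal regressors

*Proof of Lemma 4.1.* Choose $\epsilon>0$ with $p+3\epsilon n\le2h-n$ for large $n$. Put $M=p+\lceil\epsilon n\rceil$.

(a) *Eigenvalues.* Take a set $F$ of $M$ rows, a unit vector $v$ and $0<\eta<1$. Bounding the normal density by its maximum and using the volume of a ball gives

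$$P(|X_Fv|\le2\eta n^{1/2})\le(C\eta)^M.$$

Sum over $F$ and over an $\eta/3$-net. The total is at most $2^n(9/\eta)^p(C\eta)^M$, which is below $\exp(-n)$ for a small fixed $\eta$.

Combine this with the bound $3n^{1/2}$ on the norm of the full regressor matrix. Except with exponentially small probability,

$$\eta^2nI_p\preceq X_F'X_F\preceq9nI_p\qquad\text{whenever }\#F\ge M.\tag{B.1}$$

This proves Assumption 3.1(ii). It also proves part (iii) for $\#A>\epsilon n$.

(b) *Small sets.* Let $\#A=k\le\epsilon n$ and $K=A\cap\zeta_n$. Put

$$T=(S-X_K'X_K)^{-1},\qquad H=X_ATX_A'.$$

The matrix $T$ is independent of $X_A$, and (B.1) implies $\|T\|\le C/n$. For a unit vector $v$, the vector $X_A'v$ is $N(0,I_p)$. Conditionally on any $T$ with $\|T\|\le C/n$, Bernstein's inequality gives

$$P(|v'Hv-\operatorname{tr}T|>x\mid T)\le2\exp\{-cn\min(x,x^2)\}.$$

Take $x=C_1\{k\log(en/k)/n\}^{1/2}$ with $C_1$ large. Summing over a $1/4$-net, over $A$ and over $k$ gives a failure probability of $O(1/n)$.

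The matrix $T-S^{-1}$ is positive semi-definite, with rank at most $k$ and norm at most $\|T\|$. With $\bar\phi=\operatorname{tr}S^{-1}\le C$, we conclude that

$$\|H-\bar\phi I\|\le C(k/n)^{1/3}$$

for all these sets $A$. The Woodbury identity gives

$$Z_AZ_A'=H-H_{AK}(I+H_{KK})^{-1}H_{KA}.$$

The right side is a Lipschitz function of $H$ on bounded sets of positive semi-definite matrices. So $Z_AZ_A'$ is within $C(k/n)^{1/3}$ of the diagonal matrix with entries $\bar\phi/(1+\bar\phi)$ for good observations and $\bar\phi$ for outliers. This proves part (iii).

Now take $k=1$ and use $\sum_{i\in\zeta_n}\phi_i=p$. This gives $\bar\phi/(1+\bar\phi)=p/h+O(n^{-1/3})$. Hence $\bar\phi\to\gamma/(1-\gamma)$, and the claims about leverages follow.

(c) *Weights.* The law of $X_{\zeta_n}$ is invariant under left multiplication by orthogonal matrices. So $w_{\zeta_n}$ is uniform on the unit sphere in $\mathbb R^h$.

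Given $X_{\zeta_n}$, the outlier weights are i.i.d. centred normal with variance $a'S^{-2}a/a'S^{-1}a$. This lies between $c/n$ and $C/n$ when $S$ satisfies (B.1). Thus, with probability $1-O(1/n)$, we have $\bar w\le C(n^{-1}\log n)^{1/2}$, and at least half the outliers have $|w_j|\ge cn^{-1/2}$. Take these outliers as $\mathcal O$. ∎

### B.2 All selection rules

*Proof of Theorem 4.1.* The last $n-n_0$ observations are independent of $\beta$ and of the other observations, so they can be ignored for the lower bound. For $j\le n_0$, let $\ell_j$ indicate an outlier.

(a) *One label.* Condition on all regressors and on $(y_i,\ell_i)$ for $i\ne j$. Then $\beta$ is normal with some mean $\tilde\beta$ and variance $\Omega$, neither of which depends on $x_j$.

The good observations alone give the variance $\Omega_0=(I_p+\sum x_ix_i')^{-1}$, where the sum is over good $i\ne j$. Each outlier reveals one linear function of $\beta$. So $\Omega_0-\Omega$ is positive semi-definite of rank $o_P(n)$.

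By Section B.1, $\|\Omega_0\|=O_P(1/n)$ and $\operatorname{tr}\Omega_0\to\phi$ in probability. It follows that $\operatorname{tr}\Omega\to\phi$, and then that $\tau_j=x_j'\Omega x_j\to\phi$ in probability.

The variable $y_j-x_j'\tilde\beta$ is $N(0,1+\tau_j)$ if $\ell_j=0$, and $N(m,\tau_j)$ if $\ell_j=1$. Call these densities $p_0$ and $p_1$. Given the data and all other labels, the smallest error probability for $\ell_j$ is

$$E\int\min\{(1-\pi)p_0,\ \pi p_1\}.$$

On the interval $[d(\rho)m,\ d(\rho)m+1]$, inequality (A.7) and the definition of $d$ give

$$(1-\pi)p_0\ge n^{\rho-1-o_P(1)},\qquad \pi p_1\ge n^{\alpha-1-(\alpha-\rho)-o_P(1)}.$$

The error probability is therefore at least $n^{\rho-1-o(1)}$.

(b) *Revealing $h$.* Step (a) cannot be used directly when $h$ is known, since the other labels then determine $\ell_j$. We pass through the entropy $\mathsf H$.

The entropy of a binary variable is at least its smaller probability. The chain rule, and the fact that conditioning reduces entropy, give

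$$\mathsf H(\ell\mid\text{data})\ge\sum_{j\le n_0}\mathsf H(\ell_j\mid\text{data},\ \ell_i\text{ for }i\ne j)\ge n^{\rho-o(1)}.$$

Conditioning also on $h$ lowers the left side by at most $\log(n+1)$.

Suppose a rule makes $\mu$ mistakes on average among the first $n_0$ observations. Given the data and $h$, the labels are determined by the indicators of these mistakes. Subadditivity and concavity of entropy give

$$\mathsf H(\ell\mid\text{data},h)\le\mu\log(en_0/\mu).$$

The right side is increasing for $\mu\le n_0$. Hence $\mu\ge n^{\rho-o(1)}$.

(c) *LTS.* With probability $1-O(1/n)$, we have $n_0\pi/2\le\sum_j\ell_j\le2n_0\pi$, all outliers have $|\varepsilon_j|\ge m$, and $Q\le2n$. Given such labels, Lemmas 4.1 and A.3(a) fail with probability $O(1/n)$.

Step (a) in the proof of Theorem 3.1 uses no other events. Since $k_\zeta\le n$, we get $Ek_\zeta\le n^{\rho+\theta}+O(1)$ for every $\theta>0$. Finally, $\#(\zeta\triangle\zeta_n)=2k_\zeta$. ∎

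### B.3 Other tails

*Proof of Theorem 4.2.* In both cases $Q=O_P(n)$ and the smallest absolute outlier error diverges. Lemmas 4.1 and A.2 give $k=o_P(n)$, so (A.4) and (A.5) apply.

For each $i$, the coefficients $z_i'z_l$, $l\in\zeta_n\setminus\{i\}$, have a bounded sum of squares. By incoherence, their largest absolute value is $O(n^{-1/3})$. Bernstein's inequality gives

$$\max_{i\le n}\Big|\sum_{l\in\zeta_n\setminus\{i\}}z_i'z_l\varepsilon_l\Big|=O_P(\sqrt{\log n}).$$

Both $(1-\phi_i)^{1/2}$ for good observations and $(1+\phi_j)^{-1/2}$ for outliers tend to $(1-\gamma)^{1/2}$. Thus, uniformly in $i\le n$,

$$s_i=\{\sqrt{1-\gamma}+o_P(1)\}\varepsilon_i+O_P(\sqrt{\log n}).\tag{B.2}$$

In particular, $L=O_P(\log n)$.

(a) Here $\sqrt{\log n}=o(m_\nu)$. Equations (A.4) and (B.2) imply $|\varepsilon_K|^2\ge km_\nu^2\{1-o_P(1)\}$.

Fix $0<\theta<1/2$. Only $O_P(n^\theta)$ good errors exceed $(1-\theta)^{1/\nu}m_\nu$ in absolute value, and the largest is $m_\nu\{1+o_P(1)\}$. If $k\ge n^{2\theta}$, then

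$$|\varepsilon_K|^2\le km_\nu^2\{(1-\theta)^{2/\nu}+o_P(1)\},$$

which is a contradiction. So $k\le n^{o_P(1)}$, and (A.5) gives the oracle property.

(b) Let $\varsigma^2=E\varepsilon_i^2$ for $i\in\zeta_n$. By rotational invariance of the regressors, $|\sum_{l\in\zeta_n}z_l\varepsilon_l|^2/Q$ has a beta distribution with parameters $p/2$ and $(h-p)/2$. It therefore tends to $\gamma$, which has two consequences.

First, $h^{-1}\sum_{i\in\zeta_n}s_i^2\to\varsigma^2$ in probability. Since $L=O_P(\log n)$, there are $n^{1-o_P(1)}$ good observations with $s_i^2\ge\varsigma^2/2$.

Second, by (B.1), the quantity $|\hat\beta_{\zeta_n}-\beta|^2/\sigma^2$ is bounded away from zero and infinity with probability tending to one. Given the good data and the $\xi_j$, the $f_j$ for $j\notin\zeta_n$ are i.i.d. centred normal with this variance. Also, $\max_j|\varepsilon_j|\le2m_\nu$ with probability tending to one. So each outlier has $e_j^2\le\varsigma^2/4$, independently, with conditional probability at least

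$$c\exp(-Cm_\nu^2)=n^{-o(1)}.$$

There are thus $n^{\alpha-o_P(1)}$ outliers with $s_j^2\le\varsigma^2/4$.

For $0<\theta<\alpha$, exchange $k_0=\lfloor n^{\alpha-\theta}\rfloor$ observations of each kind. By (A.1), the criterion falls by at least $k_0\varsigma^2/8$. Hence all minimizers have $R_{\zeta_n}-R_\zeta\ge n^{\alpha-o_P(1)}$. Combining this with (A.5) and $k\le n-h$ gives both rates. ∎
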